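\documentclass[authoryear,a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\begin{document}
\begin{frontmatter}

\title{Deciding Whether Everyone Can Benefit from Integration in Two-Sided Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matching scheme is integration monotonic if no merger of communities hurts any agent. At some preference profiles, no stable scheme, and even no Pareto optimal scheme, has this property. I ask whether, in one-to-one markets with strict preferences, a mechanism that runs in polynomial time can be integration monotonic whenever the preferences allow it.

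With stability, it can. A stable and integration monotonic scheme exists if and only if one exists on the populations of at most three communities. With Pareto optimality, deciding existence is NEXP-complete, even if each community has two men and two women. It follows, without any unproven assumption, that no deterministic polynomial-time mechanism produces a Pareto optimal and integration monotonic scheme whenever there is one. If each community has one man and one woman, there is at most one such scheme.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

In the marriage problem (MP) of \citet{gale1962}, men and women who hold strict preferences over each other must be paired. Such problems are often solved in pieces. Districts and hospitals run their own clearinghouses, and a larger one appears only if they agree to merge. \citet{ortega2018} models this situation by dividing a {\it society} into {\it communities}. A {\it matching scheme} says who marries whom in each {\it population}, that is, in each set of communities that might form a market. The scheme is {\it integration monotonic (IM)} if nobody is hurt when two populations merge. Under an IM scheme, no agent has a reason to oppose a merger or to campaign for a secession.

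Ortega proves that no stable mechanism is IM, and that with three or more communities no Pareto optimal mechanism is IM either. Each proof exhibits one preference profile at which the requirements clash. At other profiles they do not. Suppose that communities of one man and one woman are placed on a circle. Men rank women in clockwise order and women rank men in counterclockwise order, so that everyone's own community comes last. In any population, marrying each man to the next woman clockwise gives everybody their best available partner. This scheme is stable and IM.

It is therefore natural to ask a mechanism to be IM {\it whenever possible}. An exhaustive search over all schemes achieves this. However, a scheme for $\kappa$ communities consists of $2^\kappa-1$ matchings, and the matching chosen for a population today must leave room for every merger that may come later. The question is whether the requirement can be met by a mechanism that computes the matching of a given population in polynomial time.

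I first answer this question for stability. A stable and IM scheme is determined by the matchings it chooses for one and for two communities, and its consistency only needs to be checked on triples (Proposition \ref{prop:three}). As a result, there is a stable polynomial-time mechanism that is IM at every profile at which some stable scheme is IM (Proposition \ref{prop:algorithm}). Running deferred acceptance in each population does not have this property.

I then turn to Pareto optimality, which asks less and is equally easy to achieve in a single market. Here the answer is negative. Deciding whether a society has a Pareto optimal and IM scheme is complete for nondeterministic exponential time (NEXP), even if each community has two men and two women (Proposition \ref{prop:nexp}). This is the main result of the paper. Unlike NP-hardness, it yields an impossibility theorem that depends on no conjecture: {\it every Pareto optimal mechanism that runs in deterministic polynomial time hurts somebody in some society in which a Pareto optimal scheme could have hurt nobody} (Proposition \ref{prop:impossible}).

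The intuition is that IM treats two populations like two suspects in separate rooms. The composition of a population encodes a question, and Pareto optimality forces its matching to give an answer. When the two populations are united, both answers must be honored, which is possible only if they are consistent. A small society has exponentially many populations, and so it can conduct an exponentially long interrogation.

Finally, I show that the size of the communities matters. If each one has a single man and a single woman, there is at most one Pareto optimal and IM scheme, and its existence can be decided in polynomial space (Proposition \ref{prop:unique}).

After reviewing earlier work in Section \ref{sec:literature}, I set out the definitions in Section \ref{sec:model}. Stability is treated in Section \ref{sec:stable} and Pareto optimality in Section \ref{sec:pareto}. Two open problems appear in Section \ref{sec:conclusion}.

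\section{Related Literature}
\label{sec:literature}

The model and the IM property are taken from \citet{ortega2018}. Besides the two impossibility results, he shows that complete integration under a stable scheme hurts at most half of the society. Later work has mostly measured the harm that integration causes. \citet{ortega2019} shows that the average loss can be a constant fraction of the length of the preference lists. \citet{kumar2022} bound the losses in housing markets, and \citet{gersbach2021} study who gains and who loses in other types of markets. \citet{hafalir2017} give conditions on the choice functions of school districts under which integration hurts no student. I know of no earlier work on recognizing the profiles at which all agents can be protected in all mergers.

The closest questions have been asked in games with transferable utility, where the counterpart of IM is the population monotonicity of \citet{sprumont1990}. \citet{xiao2022} characterize the matching games that admit an efficient and population monotonic scheme, and \citet{solymosi2022} does so independently for assignment games. In those games, individual players rather than communities join the market, and both characterizations can be checked in polynomial time. Proposition \ref{prop:nexp} implies that no characterization of this kind exists for Pareto optimality in Ortega's model. \citet{chambers2020} study integration monotonicity in exchange economies.

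\citet{takamiya2010} also asks how hard it is to decide whether several axioms are compatible. He proves NP-hardness for strategy-proofness, individual rationality and efficiency in an exchange model.

My proofs borrow several tools. Proposition \ref{prop:algorithm} uses the rotations of \citet{irving1986} and the familiar description of stable matchings by logical implications \citep{gusfield1989,feder1992}. The idea that separated players can simulate nondeterministic exponential time is due to \citet{peterson1979}; see also \citet{babai1991}. The way I turn formulas into graphs adapts the construction of \citet{glushkov1961}. What is new in Proposition \ref{prop:nexp} is that IM can enforce this separation in a society of polynomial size, without creating conflicts in the many populations that encode no question.

\section{Model}
\label{sec:model}

The {\it society} $S$ is a set of $\kappa$ disjoint {\it communities}. Each community is a finite set of agents with at least one man and one woman. A {\it population} is a nonempty set $P\subseteq S$. I write $C_x$ for the community of agent $x$, and $x\in P$ when $C_x\in P$. Each agent $x$ has a strict ranking $\succ_x$ of all agents of the other gender in the society, and ranks being single last. The associated weak order is $\succcurlyeq_x$. The communities and the preferences form an {\it extended MP}.

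A {\it matching} $\mu$ of $P$ is a set of disjoint couples, each made of a man and a woman in $P$. The partner of $x$ is $\mu(x)$, with $\mu(x)=x$ if $x$ is single. A {\it matching scheme} $\sigma$ selects a matching $\sigma(\cdot,P)$ of every population $P$. A {\it matching mechanism} selects a scheme for every extended MP. As in \citet{ortega2018}, it may use the preferences of the entire society.

\subsection{Properties of Matching Schemes}

\begin{definition}[Stability]
A man $m$ and a woman $w$ in $P$ block a matching $\mu$ of $P$ if $w\succ_m\mu(m)$ and $m\succ_w\mu(w)$. A matching that no pair blocks is stable.
\end{definition}

\begin{definition}[Pareto optimality]
A matching $\nu$ of $P$ dominates $\mu$ if $\nu\neq\mu$ and $\nu(x)\succcurlyeq_x\mu(x)$ for all $x\in P$. An undominated matching is Pareto optimal.
\end{definition}

A scheme is stable or Pareto optimal if all its matchings are, and a mechanism is if all its schemes are. Stable matchings are Pareto optimal. Every population has a men-optimal stable matching (MOSM), which deferred acceptance finds in polynomial time \citep{gale1962}.

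\begin{definition}[Integration Monotonicity]
A scheme $\sigma$ is IM if $\sigma(x,Q)\succcurlyeq_x\sigma(x,P)$ whenever $P\subseteq Q$ and $x\in P$.
\end{definition}

This is Ortega's definition, with $Q$ the union of the two merging populations.

\subsection{Polynomial Mechanisms}

A scheme is too long to be written down, so I only ask a mechanism to compute the matching that is needed.

\begin{definition}[Polynomial mechanism]
A mechanism is polynomial if a deterministic algorithm, given an extended MP and a population $P$, computes the selected matching of $P$ in time polynomial in the number of agents in the society.
\end{definition}

The class EXP contains the decision problems that can be solved in time $2^{\mathrm{poly}(N)}$ on inputs of length $N$. The class NEXP contains those whose positive answers have certificates that can be checked within that time. A problem is NEXP-hard if every problem in NEXP reduces to it in polynomial time, and NEXP-complete if it also lies in NEXP. We have $\mathrm{NP}\cup\mathrm{coNP}\subseteq\mathrm{PSPACE}\subseteq\mathrm{EXP}\subseteq\mathrm{NEXP}$. The nondeterministic time hierarchy theorem gives $\mathrm{NP}\neq\mathrm{NEXP}$ \citep{cook1973,seiferas1978}.

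\section{Integration in Stable Matching Mechanisms}
\label{sec:stable}

When a stable population grows and nobody is hurt, every new couple must include a newcomer.

\begin{lemma}
\label{lem:old}
Let $\mu$ be a stable matching of $P$, and let $\nu$ be a matching of $Q\supseteq P$ with $\nu(x)\succcurlyeq_x\mu(x)$ for all $x\in P$. If $x\in P$ and $\nu(x)\in P$, then $\mu(x)=\nu(x)$.
\end{lemma}

\begin{proof}
If $\nu(x)=x$, then $\mu(x)=x$ because being single is the worst outcome. Otherwise, $x$ and $\nu(x)$ block $\mu$ unless $\mu$ marries them.
\end{proof}

A {\it local scheme} selects matchings only for the populations of at most three communities. It is stable and IM if it satisfies both definitions on those populations.

\begin{proposition}
\label{prop:three}
Every stable and IM local scheme $\sigma$ has exactly one extension to a stable and IM scheme. The extension is
\begin{equation}
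\label{eq:max}
\sigma(x,P)=\max\nolimits_{\succ_x}\bigl\{\sigma(x,\{C_x,D\}):D\in P\bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau(x,P)$ be the right side of \eqref{eq:max}, in which $D=C_x$ is allowed. Consider a stable and IM scheme $\sigma$, local or not, and let $y=\sigma(x,P)$. By Lemma \ref{lem:old}, $y=\sigma(x,\{C_x,C_y\})$, so $y$ is one of the terms in the maximum. By IM, it is the best one. Hence $\sigma=\tau$ wherever $\sigma$ is defined. This proves uniqueness, and shows that $\tau$ extends the given local scheme.

Next I show that $\tau(\cdot,P)$ is a matching. Let $y=\tau(x,P)\neq x$. By Lemma \ref{lem:old}, $x$ and $y$ are married in $\{C_x,C_y\}$. Take any $D\in P$ and let $T=\{C_x,C_y,D\}$. The terms that define $\tau(x,T)$ include $y$ and are among those that define $\tau(x,P)$. Therefore $\sigma(x,T)=\tau(x,T)=y$, and IM gives
\[
x=\sigma(y,T)\succcurlyeq_y\sigma(y,\{C_y,D\}).
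\]
This holds for all $D\in P$, with equality at $D=C_x$. Thus $\tau(y,P)=x$.

The scheme $\tau$ is IM because the maximum is taken over a set that grows with $P$. Consequently, a pair $(m,w)$ that blocked $\tau(\cdot,P)$ would also block the stable matching $\sigma(\cdot,\{C_m,C_w\})$. So $\tau$ is stable.
\end{proof}

The number three cannot be lowered. In the example that proves Proposition 3 of \citet{ortega2018}, any two communities can exchange spouses, which is stable and benefits all four agents. Yet no matching of the three communities protects everybody.

Proposition \ref{prop:three} does not say which stable matchings to select, and the choice matters. Let $A=\{m_1,m_2,w_1,w_2\}$ and $B=\{m_3,w_3\}$, with preferences
\begin{align*}
m_1&: w_1\succ w_2\succ w_3 & w_1&: m_2\succ m_3\succ m_1\\
m_2&: w_2\succ w_1\succ w_3 & w_2&: m_1\succ m_2\succ m_3\\
m_3&: w_1\succ w_3\succ w_2 & w_3&: m_3\succ m_1\succ m_2
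\end{align*}
The MOSM of the society gives each woman her first choice. If $A$ uses its own MOSM, the merger hurts $m_1$ and $m_2$. If $A$ uses its other stable matching, the merger hurts nobody.

\begin{proposition}
\label{prop:algorithm}
Whether an extended MP has a stable and IM scheme can be decided in polynomial time. If it has any, one of them is weakly preferred to all the others by every man in every population. There is a stable polynomial mechanism that selects this scheme whenever it exists.
\end{proposition}

\begin{proof}
I use the following facts about an MP with equally many men and women (\citealp{irving1986}; \citealp{gusfield1989}, Chapters 2 and 3). There is a partially ordered set of {\it rotations}, computable in polynomial time, whose down-closed subsets correspond one to one to the stable matchings. The matching of a subset is obtained by applying its rotations to the MOSM, in any sequence that respects the order. A rotation moves some men to specified worse partners and some women to specified better partners. The rotations that move any one agent form a chain.

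If a population is unbalanced, add dummies to its short side, let the long side rank them last in a common order, and read marriage to a dummy as being single. The stable matchings of the enlarged problem induce exactly those of the original one.

Introduce a Boolean variable for each rotation of each of the $O(\kappa^3)$ populations with at most three communities. The variable is true if the rotation is applied. Down-closure is a list of implications between variables. By the chain property, each statement $w\succ_m\sigma(m,P)$, and each statement $\sigma(w,P)\succcurlyeq_w m$, is equivalent to a single variable or to a constant. For $P\subseteq Q$, IM says precisely that
\begin{align*}
w\succ_m\sigma(m,Q)&\ \Longrightarrow\ w\succ_m\sigma(m,P) &&\text{for all $m\in P$ and all $w$,}\\
\sigma(w,P)\succcurlyeq_w m&\ \Longrightarrow\ \sigma(w,Q)\succcurlyeq_w m &&\text{for all $w\in P$ and all $m$.}
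\end{align*}
The stable and IM local schemes are thus the solutions of polynomially many implications between variables and constants.

Follow the implications starting from the constant ``true''. If they lead to ``false'', there is no solution, and so no stable and IM scheme. In this case the mechanism selects the MOSM in each population. Otherwise, making true exactly the variables that were reached gives a solution. Its rotations are applied in every solution, so it is the best stable and IM local scheme for all men. By Proposition \ref{prop:three}, its extension is the best stable and IM scheme for all men, and \eqref{eq:max} computes it in polynomial time.
\end{proof}

\section{Integration in Pareto Optimal Matching Mechanisms}
\label{sec:pareto}

Lemma \ref{lem:old} fails for Pareto optimal matchings. A few newcomers can complete a long cycle of exchanges in which many incumbents marry each other. This changes the nature of the problem.

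\begin{proposition}
\label{prop:nexp}
Deciding whether an extended MP has a Pareto optimal and IM scheme is NEXP-complete. This remains true if every community consists of exactly two men and two women.
\end{proposition}

The proof starts from a coloring problem on an exponentially large bipartite graph. Its hardness is a routine consequence of known results, derived in the Appendix.

\begin{lemma}
\label{lem:color}
The following problem is NEXP-hard. We are given Boolean formulas $L_1,L_2,L_3$ in variables $\xi_1,\dots,\xi_\ell$, formulas $L'_1,L'_2,L'_3$ in variables $\eta_1,\dots,\eta_\ell$, and a formula $E$ in both sets of variables. Each $u\in\{0,1\}^\ell$ satisfies some $L_i$, and each $v\in\{0,1\}^\ell$ satisfies some $L'_j$. We must decide whether there is a \emph{proper coloring}: a pair of functions $f,f':\{0,1\}^\ell\to\{1,2,3\}$ such that, for all $u$ and $v$, the formulas $L_{f(u)}(u)$ and $L'_{f'(v)}(v)$ are true, and $E(u,v)$ implies $f(u)\neq f'(v)$.
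\end{lemma}

The society that I construct can carry out only one cycle of exchanges at a time. The cycle runs through groups of agents called stations. Station $g$ becomes usable when the population encodes a string $u$, and the cycle must then choose one of three stations $a_1,a_2,a_3$, which gives the color of $u$. Primed stations do the same for $v$. Further stations $d_i,d'_i$ and $e$ let the cycle honor several choices at once when no consistency is required.

\begin{proof}[Proof of Proposition \ref{prop:nexp}]
With $N$ agents there are $2^{\mathrm{poly}(N)}$ populations and matchings. A scheme can therefore be written down and checked in exponential time, and the problem is in NEXP. For hardness, fix an instance of the problem in Lemma \ref{lem:color}.

\step{Step 1: From a graph to a society.}
Let $G$ be a directed graph without loops in which each node ranks its successors and, separately, its predecessors. Partition the nodes into communities so that no arc joins two nodes of the same community. Each node $r$ stands for a man $m_r$ and a woman $w_r$, who are each other's {\it home partners}. Man $m_r$ ranks first the women of the successors of $r$, in the given order, then $w_r$, and then the other women in any order. Woman $w_r$ ranks first the men of the predecessors of $r$, in the given order, then $m_r$, and then the other men.

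Call a matching {\it acceptable} if everyone does at least as well as with their home partner. The acceptable matchings of $P$ correspond to the families of disjoint directed cycles among the nodes in $P$. An arc $r\to s$ marries $m_r$ to $w_s$, and agents off the cycles marry their home partners.

Within a single community, home partners are each other's first choices, so Pareto optimality marries them. Hence all the matchings of a Pareto optimal and IM scheme are acceptable. Moreover, a matching that dominates an acceptable one is acceptable. We can therefore ignore all other matchings.

\step{Step 2: Stations and routes.}
The graph $G$ will be an expansion of a fixed graph with fourteen {\it stations},
\[
o,\ g,\ a_1,\ d_1,\ a_2,\ d_2,\ a_3,\ e,\ a'_3,\ d'_2,\ a'_2,\ d'_1,\ a'_1,\ g'.
\]
Table \ref{tab:stations} gives the arcs and the rankings. The table is unchanged if we reverse all arcs and exchange each of $g,a_i,d_i$ with its primed counterpart.

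\begin{table}[!ht]
\centering
\caption{Successors and predecessors of each station, best first.}
\label{tab:stations}
\begin{tabular}{lll}
\toprule
Station & Successors & Predecessors\\
\midrule
$o$ & $g,\ e,\ a'_1,\ a'_2,\ a'_3$ & $g',\ e,\ a_1,\ a_2,\ a_3$\\
$g$ & $a_1,\ a_2,\ a_3$ & $o$\\
$a_i$ & $d_i,\ e,\ (a'_j)_{j\neq i},\ o$ & $d_{i-1},\ g$\\
$d_i$ & $a_{i+1}$ & $a_i$\\
$e$ & $a'_3,\ a'_2,\ a'_1,\ o$ & $a_3,\ a_2,\ a_1,\ o$\\
$d'_i$ & $a'_i$ & $a'_{i+1}$\\
$a'_i$ & $d'_{i-1},\ g'$ & $d'_i,\ e,\ (a_j)_{j\neq i},\ o$\\
$g'$ & $o$ & $a'_1,\ a'_2,\ a'_3$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize Entries in parentheses are listed by increasing $j$. The symbols $d_0,d_3,d'_0,d'_3$ are to be omitted.}
\end{table}

A {\it route} is a directed cycle of stations. Every arc that does not end at $o$ moves forward in the displayed order, so every route contains $o$. After leaving $o$, a route has three optional parts:
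\begin{itemize}
\item a part $g,a_h,d_h,\dots,a_i$, described by the interval $I=\{h,\dots,i\}$;
\item the station $e$, with $\varepsilon=1$ if it is visited and $\varepsilon=0$ otherwise;
\item a part $a'_j,d'_{j-1},\dots,a'_k,g'$, described by the interval $J=\{k,\dots,j\}$.
\end{itemize}
A missing part has an empty interval, and I set $\max\emptyset=0$. I write the route as $(I,\varepsilon,J)$, and count $(\emptyset,0,\emptyset)$ as the {\it empty route}, which has no stations. Every such triple is a route, except those with $\varepsilon=0$ and $\max I=\max J>0$.

Write $R\leq\tilde R$ if every station on $R$ is on $\tilde R$, and ranks its successor and its predecessor on $\tilde R$ at least as high as those on $R$.

\step{Claim 1.} Let $R=(I,\varepsilon,J)$ and $\tilde R=(\tilde I,\tilde\varepsilon,\tilde J)$ be routes, and let $i,j,\tilde\imath,\tilde\jmath$ be the maxima of $I,J,\tilde I,\tilde J$. Then $R\leq\tilde R$ if and only if $I\subseteq\tilde I$, $\varepsilon\leq\tilde\varepsilon$, $J\subseteq\tilde J$ and, in case $\tilde\varepsilon=0$,
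\begin{equation}
\label{eq:both}
0<i<\tilde\imath\ \Rightarrow\ j<\tilde\jmath
\qquad\text{and}\qquad
0<j<\tilde\jmath\ \Rightarrow\ i<\tilde\imath .
\end{equation}

To prove the claim, note that it is trivial if $R$ is empty. Otherwise, the first three conditions say that all stations on $R$ are on $\tilde R$, so assume them. By symmetry, it suffices to show that some station gets a worse predecessor exactly when $\tilde\varepsilon=0$, $0<i<\tilde\imath$ and $j=\tilde\jmath$.

Write $a_0$ for $o$. Stations $g,d_k,d'_k$ have only one possible predecessor. The predecessor of $a_k$ can only change from $g$ to $d_{k-1}$. That of $g'$ changes from $a'_{\min J}$ to $a'_{\min\tilde J}$, and that of $e$ from $a_i$ to $a_{\tilde\imath}$. None of these changes is for the worse. Stations $a'_k$ with $k<j$ keep their predecessor, and so does $o$ if $j>0$.

One station remains, namely $a'_j$ if $j>0$ and $o$ if $j=0$. Its predecessor on $R$ is $e$ or $a_i$. If $\tilde\jmath>j$, its new predecessor is its first choice. If $\tilde\jmath=j$ and $\tilde\varepsilon=1$, its new predecessor is $e$, which is at least as good as the old one. If $\tilde\jmath=j$ and $\tilde\varepsilon=0$, its predecessor changes from $a_i$ to $a_{\tilde\imath}$, which is worse exactly when $0<i<\tilde\imath$. This proves Claim 1.

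\step{Step 3: Expanding the stations.}
Consider a formula $F$ built with $\wedge$ and $\vee$ whose leaves are distinct nodes. I define a graph on its leaves, with sets of {\it first} and {\it last} nodes, by induction. A single leaf is both first and last. For either $F_1\wedge F_2$ or $F_1\vee F_2$, take the two graphs and add an arc from every last node of $F_1$ to every first node of $F_2$. The formula $F_1\wedge F_2$ has the first nodes of $F_1$ and the last nodes of $F_2$. The formula $F_1\vee F_2$ has the first nodes of both and the last nodes of both. All arcs run from left to right.

A {\it passage} is a path from a first node to a last node, and I identify it with its set of nodes. A passage of $F_1\wedge F_2$ is a passage of $F_1$ followed by one of $F_2$. A passage of $F_1\vee F_2$ is either of that form, or a passage of $F_1$ alone, or one of $F_2$ alone. Now regard the nodes in a population $P$ as true and all others as false. By induction, there is a passage inside $P$ if and only if $F$ is true. In that case, again by induction, one passage inside $P$ contains all the others. I call it {\it full}. The full passage can only grow when $P$ grows.

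Each station $z$ will receive a formula $\varphi_z$ and two further nodes $p_z$ and $q_z$, its {\it ports}. Its {\it block} is the graph of $p_z\wedge\varphi_z\wedge q_z$. The graph $G$ is the disjoint union of the fourteen blocks, together with an arc $q_z\to p_{\tilde z}$ for each arc $z\to\tilde z$ in Table \ref{tab:stations}. The successors of $q_z$ and the predecessors of $p_z$ are ranked as in the table. All other rankings concern nodes of the same block, and put nearer nodes first in the left-to-right order.

A cycle of $G$ consists of a route and a passage for each of its stations. Since all cycles contain $p_o$, an acceptable matching has at most one cycle. The matching with no cycle corresponds to the empty route. A station is {\it open} in $P$ if its block has a passage inside $P$, and a route is open if all its stations are. An open route $R$ is {\it maximal} if no other open route $\tilde R$ satisfies $R\leq\tilde R$.

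\step{Claim 2.} A Pareto optimal and IM scheme exists if and only if we can choose a maximal open route $R(P)$ in each population so that $R(P)\leq R(Q)$ whenever $P\subseteq Q$.

To see this, take acceptable matchings $\mu$ of $P$ and $\nu$ of $Q\supseteq P$, with routes $R$ and $\tilde R$. The agents of a node off the cycle of $\mu$ cannot be hurt by $\nu$. Those of a node that leaves the cycle are hurt. Enlarging a passage brings each node's neighbors within the block weakly nearer. The man of $q_z$ and the woman of $p_z$ compare their partners as in Table \ref{tab:stations}. Hence everyone in $P$ weakly prefers $\nu$ if and only if $R\leq\tilde R$ and each passage of $\mu$ is contained in the corresponding passage of $\nu$.

Taking $Q=P$ shows that $\mu$ is Pareto optimal if and only if its route is maximal and its passages are full. Since full passages grow with the population, a scheme of such matchings is IM if and only if its routes increase. This proves Claim 2.

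\step{Step 4: The formulas and the communities.}
Write $L_i$, $L'_i$ and $\neg E$ using only $\wedge$, $\vee$ and literals, by pushing negations down to the variables. Let
\[
\delta=\bigvee_{t=1}^{\ell}(\xi_t\wedge\neg\xi_t),\qquad
\delta'=\bigvee_{t=1}^{\ell}(\eta_t\wedge\neg\eta_t),
\]
and define
\[
\varphi_{a_i}=L_i\vee\delta,\quad \varphi_{d_i}=\delta,\quad
\varphi_{a'_i}=L'_i\vee\delta',\quad \varphi_{d'_i}=\delta',\quad
\varphi_e=\neg E\vee\delta\vee\delta'.
\]
Each occurrence of a literal in these formulas is a separate node. A copy of $\delta$ can thus be true, because a population may contain nodes for both $\xi_t$ and $\neg\xi_t$.

Give each occurrence of a literal $\lambda$ a new {\it twin} node. The occurrence and its twin form a community, which I call a $\lambda$-community. Let $T(\lambda)$ be the conjunction of the twins of all occurrences of $\lambda$, and put
\[
\varphi_g=\bigwedge_{t=1}^{\ell}\bigl(T(\xi_t)\vee T(\neg\xi_t)\bigr),\qquad
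\varphi_{g'}=\bigwedge_{t=1}^{\ell}\bigl(T(\eta_t)\vee T(\neg\eta_t)\bigr).
\]
Each port of a station other than $o$ also forms a community with a new twin, and $\varphi_o$ is the conjunction of these 26 twins. Finally, $\{p_o,q_o\}$ is a community. I call these last 27 communities {\it basic}.

Every community has two nodes, hence two men and two women. No arc joins the two nodes of a community. Indeed, a twin is not a port and lies in a different block from its original, while $p_o$ and $q_o$ are separated by $\varphi_o$. So Step 1 applies, and the extended MP is built in polynomial time.

If $P$ lacks a basic community, then $o$ is not open, and the only open route is the empty one. Suppose that $P$ contains all basic communities. Let $U(P)$ be the set of strings $u$ such that $P$ contains every $\lambda$-community for every $\xi$-literal $\lambda$ that is true at $u$. Define $V(P)$ in the same way with the $\eta$-literals. The following facts, and their primed counterparts, are immediate from the formulas.
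\begin{enumerate}
\item[(a)] Station $o$ is open. Station $g$ is open if and only if $U(P)\neq\emptyset$.
\item[(b)] If $u\in U(P)$ and $L_i(u)$ is true, then $a_i$ is open.
\item[(c)] If $u\in U(P)$, $v\in V(P)$ and $E(u,v)$ is false, then $e$ is open.
\item[(d)] If $|U(P)|\geq2$, then every copy of $\delta$ is true, so $e$ and all $a_i,d_i$ are open.
\end{enumerate}

\step{Step 5: A scheme yields a proper coloring.}
Suppose that routes $R(P)$ are chosen as in Claim 2. Let $P_u$ consist of the basic communities and the communities of the $\xi$-literals that are true at $u$. Define $P'_v$ likewise. In $P_u$, $P'_v$ and $P_u\cup P'_v$, all copies of $\delta$ and $\delta'$ are false. Hence the intervals of any open route in these populations have at most one element.

In $P_u$, station $g'$ is not open, and $a_i$ is open exactly when $L_i(u)$ is true. Thus $R(P_u)=(I,\varepsilon,\emptyset)$. The interval $I$ is nonempty, because otherwise the route $(\{i\},\varepsilon,\emptyset)$ with $L_i(u)$ true would contradict maximality. Write $I=\{f(u)\}$, so that $L_{f(u)}(u)$ is true. Define $f'(v)$ from $R(P'_v)$ in the same way.

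If $E(u,v)$ is true, then $e$ is not open in $P_u\cup P'_v$. The route of this population lies above both $R(P_u)$ and $R(P'_v)$, so it equals $(\{f(u)\},0,\{f'(v)\})$. This triple is a route only if $f(u)\neq f'(v)$. The coloring is proper.

\step{Step 6: A proper coloring yields a scheme.}
Let $f,f'$ be a proper coloring. If $P$ lacks a basic community, choose the empty route, which is maximal in $P$ and lies below every route. From now on, all populations contain the basic communities.

Call an interval $\{h,\dots,i\}$ open if the stations $a_h,d_h,\dots,a_i$ are open. Let $I(P)$ be empty if $U(P)$ is empty, and otherwise the largest open interval that contains $f(u)$ for all $u\in U(P)$. It exists by (b) when $|U(P)|=1$, and equals $\{1,2,3\}$ by (d) when $|U(P)|\geq2$. Define $J(P)$ likewise from $V(P)$ and $f'$. Both intervals grow with $P$.

If $e$ is open in $P$, choose
\[
R(P)=(I(P),1,J(P)).
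\]
This route is open. It is maximal by (a) and the choice of the two intervals.

If $e$ is not open, then $U(P)$ and $V(P)$ have at most one element each, by (d). Let $i_0(P)=f(u)$ if $U(P)=\{u\}$, and $i_0(P)=0$ if $U(P)$ is empty. Define $j_0(P)$ likewise. If both numbers are positive, they differ, by (c) and because the coloring is proper. Say that $P$ {\it shifts} if $i_0(P)+1\in I(P)$ and $j_0(P)+1\in J(P)$. This requires both numbers to be positive. Let $(i(P),j(P))$ equal $(i_0(P)+1,j_0(P)+1)$ if $P$ shifts, and $(i_0(P),j_0(P))$ otherwise. Choose
\[
R(P)=\bigl(\{k\in I(P):k\leq i(P)\},\ 0,\ \{k\in J(P):k\leq j(P)\}\bigr).
\]
The maxima of these intervals are $i(P)$ and $j(P)$, which differ if both are positive. So $R(P)$ is an open route.

To check that it is maximal, suppose that another open route $(\tilde I,0,\tilde J)$ lies above it. Then $\tilde I\subseteq I(P)$ and $\tilde J\subseteq J(P)$, so one of the two maxima increases. By symmetry, let it be the first. Then $I(P)$ is nonempty and $i(P)>0$, so the second maximum also increases, by \eqref{eq:both}. Hence $i(P)+1\in I(P)$ and $j(P)+1\in J(P)$. If $P$ does not shift, this contradicts the definition of shifting. If $P$ shifts, one of $i(P),j(P)$ already equals 3, which is again a contradiction.

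It remains to show that $R(P)\leq R(Q)$ for $P\subseteq Q$. If $e$ is open in $Q$, this follows from Claim 1 because the intervals grow. Otherwise $e$ is open in neither population. Then $i_0(P)\in\{0,i_0(Q)\}$ and $j_0(P)\in\{0,j_0(Q)\}$, and $Q$ shifts if $P$ does. Therefore $i(P)\leq i(Q)$ and $j(P)\leq j(Q)$, and the inclusions in Claim 1 hold. If $0<i(P)<i(Q)$, then $Q$ shifts and $P$ does not, so
\[
j(P)=j_0(P)<j_0(Q)+1=j(Q).
\]
This and the symmetric argument give \eqref{eq:both}. By Claim 2, a Pareto optimal and IM scheme exists.
\end{proof}

Proposition \ref{prop:nexp} is about recognizing the societies in which everyone can be protected. One might still hope for a mechanism that succeeds in those societies without recognizing them. The next result rules this out.

\begin{proposition}
\label{prop:impossible}
No polynomial mechanism selects a Pareto optimal and IM scheme in every extended MP that has one. This remains true if every community consists of exactly two men and two women.
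\end{proposition}

\begin{proof}
Suppose that such a mechanism exists, and let $\sigma$ be the scheme it selects. An extended MP then has no Pareto optimal and IM scheme exactly when $\sigma$ violates one of the two properties. A violation has a short certificate: either a population $P$ and a matching that dominates $\sigma(\cdot,P)$, or populations $P\subseteq Q$ and an agent who is hurt. Since the mechanism is polynomial, the certificate can be checked in polynomial time.

The problem in Proposition \ref{prop:nexp} is therefore in coNP, which gives $\mathrm{coNP}=\mathrm{EXP}=\mathrm{NEXP}$. As EXP is closed under complement, $\mathrm{NP}=\mathrm{NEXP}$. This contradicts the nondeterministic time hierarchy theorem.
\end{proof}

In Step 5, each population $P_u$ is free to choose a color, and the choices must be coordinated. With smaller communities, this freedom disappears.

\begin{proposition}
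\label{prop:unique}
If every community consists of one man and one woman, there is at most one Pareto optimal and IM scheme. Whether it exists can be decided in polynomial space.
\end{proposition}

\begin{proof}
Let $m^A$ and $w^A$ be the members of community $A$. A Pareto optimal matching of $P$ leaves nobody single. It is thus a permutation of $P$, which sends $A$ to $B$ if $m^A$ marries $w^B$. Suppose that two Pareto optimal and IM schemes $\sigma$ and $\sigma'$ differ. Let $P$ be a smallest population on which they do, so that $|P|\geq2$, and let $\pi\neq\pi'$ be their permutations of $P$.

Consider a population $Z\subsetneq P$ and a matching $\nu$ that marries everyone in $Z$ using only couples of $\pi$ or $\pi'$. By IM, each agent in $Z$ likes $\nu$ at least as much as $\sigma(\cdot,Z)=\sigma'(\cdot,Z)$. By Pareto optimality, $\nu$ equals this matching. Using IM again,
\begin{equation}
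\label{eq:sub}
\sigma(x,P)\succcurlyeq_x\nu(x)\quad\text{and}\quad\sigma'(x,P)\succcurlyeq_x\nu(x)\qquad\text{for all }x\in Z.
\end{equation}

If $\pi$ has several cycles, counting fixed points, apply \eqref{eq:sub} to each of them. Everyone in $P$ then weakly prefers $\pi'$ to $\pi$, which contradicts the Pareto optimality of $\pi$. So $\pi$ is a single cycle, and likewise $\pi'$.

Choose $A$ with $\pi(A)\neq\pi'(A)$. Go from $A$ to $\pi(A)$, and then follow $\pi'$ until returning to $A$. This cycle omits $\pi'(A)$, so \eqref{eq:sub} applies to it. It shows that $m^A$ prefers his partner under $\pi'$ to his partner under $\pi$. Exchanging the roles of $\pi$ and $\pi'$ gives the opposite preference, a contradiction.

For the second statement, consider the following procedure on input $P$. It calls itself on each population $P\setminus\{C\}$ in turn, and records the best partner that each agent receives. It then returns the first Pareto optimal matching of $P$, in a fixed order, that leaves everyone at least as well off. It fails if there is none or if a recursive call fails. The recursion has depth at most $\kappa$, so it uses polynomial space.

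If the procedure succeeds on $S$, its outputs form a Pareto optimal and IM scheme. Conversely, suppose that such a scheme $\sigma$ exists. By induction, the procedure returns $\sigma(\cdot,P)$ on each $P$. Indeed, that matching qualifies, and a second qualifying matching would give the society $P$ a second Pareto optimal and IM scheme.
\end{proof}

Unless $\mathrm{PSPACE}=\mathrm{NEXP}$, Proposition \ref{prop:nexp} therefore uses the smallest possible balanced communities.

Uniqueness does not restore Proposition \ref{prop:three}. Apply Step 1 to two long directed cycles that share exactly one node, with each node as a community. Any population other than $S$ contains at most one of the cycles, and carrying it out is Pareto optimal and IM on those populations. In $S$, however, IM requires both cycles, which is impossible. For Pareto optimality, no fixed number can take the place of three.

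\section{Conclusion}
\label{sec:conclusion}

Stability and Pareto optimality both conflict with IM at some profiles, but they behave very differently at the remaining ones. A designer who insists on stability can protect every agent whenever a stable scheme does, by examining the communities three at a time. Relaxing stability to Pareto optimality makes protection possible in more societies, yet no polynomial mechanism delivers it in all of them. This is a worst-case result about exact IM, and it does not exclude mechanisms that succeed in typical markets.

Two questions remain open.

{\it 1. Communities of one man and one woman.} Proposition \ref{prop:unique} places the existence problem for Pareto optimal and IM schemes in PSPACE. I have not determined its exact complexity.

{\it 2. Many-to-one matching.} The hardness in Proposition \ref{prop:nexp} and the impossibility in Proposition \ref{prop:impossible} carry over, since quotas of one are a special case. The proof of Lemma \ref{lem:old} does not, because a college may obtain a better class while admitting a student whom it rejected before. I do not know whether stable and IM schemes can still be found in polynomial time.

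\section*{Appendix}

I prove Lemma \ref{lem:color}. The hardness of coloring bipartite graphs from lists is classical \citep[see][]{kratochvil1993}, and the argument below only checks that a reduction of this type works for graphs described by formulas.

The starting point is the succinct 3-coloring problem, which is NEXP-complete \citep{papadimitriou1986}. Its input is a Boolean circuit $K$ with $2n$ inputs. The circuit describes a graph on $\{0,1\}^n$ in which distinct vertices $\alpha$ and $\beta$ are adjacent when $K(\alpha,\beta)=1$. The question is whether this graph is 3-colorable.

A {\it tag} is a tuple $\theta=(\alpha,\beta,\omega,c)$ in which $\alpha\neq\beta$, the string $\omega$ lists the values of all gates of $K$ on input $(\alpha,\beta)$, the output gate has value 1, and $c\in\{1,2,3\}$. Being a tag is expressed by a formula of polynomial size, with one condition for each gate.

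Build a new graph as follows. Keep each vertex $\alpha$, with the list of colors $\{1,2,3\}$, and discard the old edges. For each tag $\theta$, add a path $\alpha,\theta_1,\theta_2,\theta_3,\beta$ through three new vertices. Their lists are $\{c,c+1\}$, $\{c+1,c+2\}$ and $\{c+2,c\}$, with colors taken modulo 3.

This path can be colored from its lists if and only if $\alpha$ and $\beta$ do not both have color $c$. If $\alpha$ has color $c$, the three new vertices are forced to take $c+1$, $c+2$ and $c$, so $\beta$ cannot have color $c$. If $\alpha$ does not have color $c$, give $\theta_1$ and $\theta_2$ the colors $c$ and $c+1$, and give $\theta_3$ a color from its list that differs from that of $\beta$. If $\beta$ does not have color $c$, give $\theta_3$ and $\theta_2$ the colors $c$ and $c+2$, and give $\theta_1$ a color from its list that differs from that of $\alpha$. Every old edge has a tag for each $c$. Hence the new graph can be colored from its lists if and only if the old graph is 3-colorable.

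The new graph is bipartite, with the vertices $\alpha$ and $\theta_2$ on one side and the vertices $\theta_1$ and $\theta_3$ on the other. Encode the vertices of each side by strings of a common polynomial length $\ell$, which record the type of the vertex and its components. Treat the strings that encode nothing as isolated vertices with the list $\{1,2,3\}$. Lists and adjacency then depend only on types, on $c$, on the tag formula and on equalities between substrings. They are therefore given by formulas $L_i$, $L'_j$ and $E$ that can be written in polynomial time, and no list is empty. \qed

\end{document}
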